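# Staggered discontinuous Galerkin methods on non-uniform grids: conditioning of the pressure matrix and a sharp Hölder threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** On uniform Cartesian grids with $n$ cells per direction, the pressure matrix of the staggered discontinuous Galerkin method has condition number $\kappa\asymp n^2$. We ask whether this survives when the cells are unequal. We consider a fixed degree $p$, pressure boundary conditions, and tensor powers of a quasi-uniform grid whose dual nodes are the cell midpoints. The answer is yes for $p\le2$, and for even $p$ if neighbouring cells are nearly equal. For every odd $p\ge3$ it is no: arbitrarily small relative changes of the cell sizes can make $\kappa$ exponentially large in $n$.

We find the exact regularity that prevents this. Grids generated by a $C^{1,1/3}$ diffeomorphism give $\kappa\asymp n^2$ for all $p$. For odd $p\ge3$ and each $0<\alpha<1/3$, some $C^{1,\alpha}$ diffeomorphism gives $\log\kappa\asymp n^{1-3\alpha}$ along a subsequence, and the discrete pressure then diverges for some smooth velocity field. For the same degrees and small independent symmetric displacements of the nodes, $n^{-1/2}\log\kappa$ converges in law to a positive multiple of the range of a Brownian motion. A jump penalty restores $\kappa\asymp n^2$ on all quasi-uniform grids.

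## 1. Introduction

A semi-implicit discretization of the incompressible Navier–Stokes equations
$$\partial_t\mathbf v+\nabla\cdot(\mathbf v\otimes\mathbf v)+\nabla u=\nu\Delta\mathbf v,\qquad \nabla\cdot\mathbf v=0$$
requires the solution of an elliptic problem for the pressure $u$ at every time step. The staggered discontinuous Galerkin (DG) method of Fambri and Dumbser [8] places pressure and velocity on overlapping grids. This gives a symmetric pressure matrix $K_N$ with a minimal stencil and no penalty parameter.

Dumbser, Fambri, Furci, Mazza, Serra-Capizzano and Tavelli [7] studied $K_N$ on uniform grids through its block Toeplitz symbol, in detail for degree two. They deduced the forecast $\kappa(K_N)\approx cn^2$, and hence $O(n)$ conjugate gradient iterations. The symbol approach was later extended to a penalized scheme for pipe flow [14].

Related discretizations of diffusion appear in [13, 6, 4]. These papers study time-dependent problems, where semidefiniteness suffices for stability. In [6, 4], a loss of accuracy is found when the dual nodes are the midpoints, and a penalty is among the remedies of [6]. The recent superconvergence theory for central DG methods [16] assumes uniform grids. To our knowledge, the smallest eigenvalue of $K_N$ on non-uniform grids has not been studied.

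For conforming or interior penalty methods, quasi-uniformity alone gives $\kappa\asymp n^2$. We show that the unpenalized staggered method behaves differently. Each odd degree carries a spurious mode whose amplitude is constant on a uniform grid. For odd $p\ge3$, unequal cells make its logarithmic amplitude drift. The linear part of the drift telescopes and the quadratic part vanishes by symmetry, but the cubic part does not vanish. This produces the exponent $1/3$, by the same count as in Onsager's criterion for energy conservation [5].

Our tools have classical sources. Transfer matrices and sign counting for splines go back to [12, 2, 11], and analytic perturbation of matrix products to [18]. The control of a small eigenvalue by a potential barrier comes from weighted Hardy inequalities [15] and the spectral theory of Sinai's walk [3].

The paper is arranged as follows. Section 2 describes the method. Section 3 states the results, proves the upper bounds and analyzes the cubic term. Section 4 treats periodic, mapped and random grids, and the penalized method. Section 5 contains conclusions and open problems.

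## 2. Overview

Let $0=x_0<\dots<x_n=1$, with cell sizes $h_j=x_j-x_{j-1}$ and midpoints $\bar x_j$. Put $\bar x_0=0$ and $\bar x_{n+1}=1$. Fix $p\ge1$. Let $U$ and $V$ be the spaces of discontinuous piecewise polynomials of degree at most $p$ on the main cells $(x_{j-1},x_j)$ and on the dual cells $(\bar x_j,\bar x_{j+1})$, respectively.

The discrete derivative $G:U\to V$ is defined by
$$\int_{\bar x_j}^{\bar x_{j+1}}(Gu)\,v=\int_{\bar x_j}^{\bar x_{j+1}}u'v+[u]_j\,v(x_j),\qquad v\in\mathbb P_p,\quad 0\le j\le n. \tag{2.1}$$
Here $u'$ is the piecewise derivative and $[u]_j=u(x_j^+)-u(x_j^-)$. The pressure boundary condition is imposed by extending $u$ by zero.

On $[0,1]^k$ we use this grid in every direction. The pressure space is $U^{\otimes k}$, of dimension $N=(p+1)^kn^k$. The $d$-th component of the discrete gradient $\nabla_h$ is $G$ acting on the $d$-th variable. Given a velocity field $\mathbf v$, the discrete pressure $u_n$ solves
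$$(\nabla_hu_n,\nabla_hu)=(\mathbf v,\nabla_hu)\qquad\text{for all }u\in U^{\otimes k}. \tag{2.2}$$
We denote by $K_N$ the matrix of (2.2), in any basis obtained by mapping a fixed reference basis to each cell, and by $\kappa$ its spectral condition number. This is the scheme of [7, 8], with variable cell sizes allowed.

## 3. Spectral analysis

### 3.1. Problem setting

All grids are quasi-uniform: $R^{-1}\le nh_j\le R$. Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $p,k,R$ and the reference basis. We put
$$t_j=\log(h_{j+1}/h_j)\quad(0<j<n),\qquad t_j=0\quad\text{for all other }j\in\mathbb Z.$$

**Theorem 1.** *For every $p\ge1$ and every quasi-uniform grid,*
$$cn^2\le\kappa\le Cn^2\exp\Big(C\sum_j|t_j|^3\Big).$$
*The exponential factor can be omitted if $p\le2$. It can also be omitted if $p$ is even and $\max_j|t_j|\le\delta$, where $\delta=\delta(p)>0$.*

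**Theorem 2.** *Let $p\ge3$ be odd. For every $n$ and every sufficiently small $\varepsilon>0$, there is a grid with $|nh_j-1|\le\varepsilon$ and $\kappa\ge c\exp(c\,\varepsilon^3n)$.*

**Theorem 3.** *Let $x_j=g(j/n)$, where $g\in C^{1,\alpha}$ maps $[0,1]$ onto itself, $g'>0$ and $0<\alpha\le1$. Constants may depend on $g$.*

1. *If $\alpha\ge1/3$, then for every $p$ we have $\kappa\asymp n^2$ and $\|u_n\|_{L^2}\le C\|\mathbf v\|_{L^2}$.*
2. *If $\alpha<1/3$, then $\log\kappa=O(n^{1-3\alpha})$. For each odd $p\ge3$ there is such a $g$ with $\limsup_n n^{3\alpha-1}\log\kappa>0$.*
3. *For the map $g$ of item 2, there is a $C^\infty$ field $\mathbf v$ with $\sup_n\|u_n\|_{L^2}=\infty$.*

**Theorem 4.** *Let $p\ge3$ be odd. Let $\zeta_j$ be independent, identically distributed, symmetric, nondegenerate random variables with $|\zeta_j|\le1$. Put $x_j=(j+\varepsilon\zeta_j)/n$ for $0<j<n$. For every sufficiently small $\varepsilon>0$ there is $\sigma(\varepsilon)>0$ such that*
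$$\lim_{n\to\infty}\mathbb P\big(\log\kappa\ge x\,\sigma(\varepsilon)\sqrt n\big)=4\sum_{m\ge1}(-1)^{m-1}m\,\operatorname{erfc}\Big(\frac{mx}{\sqrt2}\Big),\qquad x>0.$$
*Moreover $\sigma(\varepsilon)=\sigma_0\varepsilon^3+O(\varepsilon^4)$, where $\sigma_0>0$ depends on $p$ and on the law of $\zeta_0$.*

The limit is Feller's distribution [9] of the range of a Brownian motion on $[0,1]$.

**Remark 1.** The spectral symbol cannot detect this behaviour. Take $\varepsilon=n^{-1/4}$ in Theorem 2. The banded matrix $K_N$ then differs from its uniform counterpart by $O(\varepsilon)$ in relative norm, so both have the same asymptotic spectral distribution. Nevertheless $\kappa\ge c\exp(cn^{1/4})$.

### 3.2. Background and definitions

Vectors are indexed from $0$, and $J=\operatorname{diag}(1,-1,1,\dots)$ has the size required by the context. For $x\ne0$, let $\mathrm{sc}^-(x)$ be the number of sign changes of $x$ after deleting its zeros. Let $\mathrm{sc}^+(x)$ be the largest number obtainable by assigning signs to the zeros. Then $\mathrm{sc}^+(x)+\mathrm{sc}^-(Jx)$ is one less than the length of $x$.

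A matrix is *strictly totally positive* (STP) if all its minors are positive. We use the following facts from [17, Chapters 1, 3 and 5].

- **TP1.** Products of square STP matrices are STP. If $B$ is square and STP, so is $JB^{-1}J$.
- **TP2.** If $B$ is STP and $x\neq0$, then $\mathrm{sc}^+(Bx)\le\mathrm{sc}^-(x)$. If equality holds and $(Bx)_0\ne0$, then $(Bx)_0$ has the sign of the first nonzero entry of $x$.
- **TP3.** A square STP matrix has simple positive eigenvalues. An eigenvector for the $r$-th largest has $\mathrm{sc}^-=\mathrm{sc}^+=r-1$. In particular, its first and last entries are nonzero.

We also need a result of Gessel and Viennot [10].

- **TP4.** If $m_0<m_1<\cdots$ are integers and the row index satisfies $0\le i\le m_0$, then the matrix $\big[\binom{m_l}{i}\big]_{i,l}$ is STP.

### 3.3. Reduction to a first order recurrence

Let $\mathcal W=\operatorname{span}\{\xi^{p+1},\dots,\xi^{2p}\}$. For $w\in\mathcal W$, let $\hat w\in\mathbb R^p$ be its coefficient vector, and put
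$$y^\pm(w)=\big(w^{(i)}(\pm1)\big)_{i=0}^{p-1},\qquad \tilde y^\pm(w)=\big(w^{(i)}(\pm1)\big)_{i=0}^{p}.$$
Then
$$\tilde y^+=\tilde P\hat w,\qquad \tilde y^-=(-1)^{p+1}J\tilde PJ\hat w,\qquad \tilde P_{il}=i!\binom{p+1+l}{i}. \tag{3.1}$$
The matrix $\tilde P$ is STP by TP4. If $P$ consists of its first $p$ rows, then
$$y^+=Ty^-,\qquad T=(-1)^{p+1}PJP^{-1}J,\qquad TJT=J.$$

Thus $(-1)^{p+1}T$ is STP and similar to its inverse. For even $p$, exactly $p/2$ eigenvalues of $T$ have modulus greater than $1$, and the others have modulus less than $1$. For $p=2q+1$, the eigenvalues are
$$0<\mu_{-q}<\dots<\mu_0=1<\dots<\mu_q,\qquad \mu_{-a}=1/\mu_a,$$
and $J$ exchanges the eigenlines of $\mu_a$ and $\mu_{-a}$.

Put $H=\operatorname{diag}(0,1,\dots,p-1)$ and $A_j=e^{t_jH}T$. For vectors $Y_1,\dots,Y_n\in\mathbb R^p$, with $Y_0=Y_{n+1}=0$, define
$$\rho_j=Y_{j+1}-A_jY_j,\qquad \Lambda=\max_{Y\ne0}\frac{\sum_{j=1}^n|Y_j|^2}{\sum_{j=0}^n|\rho_j|^2}.$$

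**Lemma 1.** *We have $\kappa\asymp n^2+\Lambda$. The smallest eigenvalue of $\nabla_h^*\nabla_h$ is $\asymp n^2/\kappa$.*

*Proof.* On the $j$-th cell, $u\in U$ has a unique representation
$$u=\bar u_j+(nh_j)^{-p}w_j^{(p)}(\xi),\qquad \xi=2(x-\bar x_j)/h_j,\quad \bar u_j\in\mathbb R,\quad w_j\in\mathcal W. \tag{3.2}$$
Put $Y_j=y^-(w_j)$. Set $\bar u_j=0$ and $w_j=0$ for $j=0,n+1$, and set $h_0=h_1$, $h_{n+1}=h_n$.

For $v=1$, the right side of (2.1) equals $\bar u_{j+1}-\bar u_j$. Next take $v=(2n(x-x_j))^{p-i}/(p-i)!$ with $0\le i<p$. The jump term vanishes. Integrate by parts $p+1$ times on each side of $x_j$. Since elements of $\mathcal W$ vanish to order $p+1$ at $\xi=0$, what remains is, up to sign,
$$(nh_{j+1})^{-i}w_{j+1}^{(i)}(-1)-(nh_j)^{-i}w_j^{(i)}(1)=(nh_{j+1})^{-i}(\rho_j)_i.$$
These test functions form a uniformly well conditioned basis on each dual cell. Hence
$$\|u\|^2\asymp\frac1n\sum_{j=1}^n\big(\bar u_j^2+|Y_j|^2\big),\qquad \|Gu\|^2\asymp n\sum_{j=0}^n\big((\bar u_{j+1}-\bar u_j)^2+|\rho_j|^2\big). \tag{3.3}$$

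The variables $\bar u$ and $Y$ decouple, and the first give the three-point Dirichlet Laplacian. So the extreme eigenvalues of $G^*G$ are $\asymp n^2$ and $\asymp\min\{1,n^2/\Lambda\}$. Finally, $\nabla_h^*\nabla_h$ is the Kronecker sum of $k$ copies of $G^*G$, and the mass matrix has bounded condition number. ∎

For $p=1$ we have $A_j=1$, so $\Lambda\asymp n^2$ and Theorem 1 follows. From now on $p\ge2$.

### 3.4. Analysis of the recurrence when neighbouring cells are nearly equal

Fix $\omega>1$ smaller than every ratio $|\mu/\mu'|>1$ of eigenvalues of $T$. For $\delta>0$, let $\mathcal A$ be the Banach algebra of real power series $F=\sum_\nu F_\nu t^\nu$ in the variables $(t_i)_{i\in\mathbb Z}$, with norm
$$\|F\|=\sum_\nu|F_\nu|\,\delta^{|\nu|}\omega^{\operatorname{rad}\nu}.$$
Here $\operatorname{rad}\nu$ is the largest $|i|$ such that $t_i$ occurs in $t^\nu$, and is $0$ for the constant term. The shift $\Sigma:t_i\mapsto t_{i+1}$ satisfies $\|\Sigma^{\pm1}\|\le\omega$.

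For a sequence with $\|t\|_\infty\le\delta$, write $F_j(t)=(\Sigma^jF)(t)$. If $t$ and $t'$ agree on $[j-m,j+m]$, then $|F_j(t)-F_j(t')|\le2\|F\|\omega^{-m}$. We call this property *locality*. If $F(0)=0$, it gives, for every finite integer interval $I$,
$$\sum_{j\in I}F_j(t)=\sum_{j\in\mathbb Z}F_j(t\mathbf 1_I)+O(\|F\|). \tag{3.4}$$

In the rest of this subsection we use coordinates in an eigenbasis $(\mathbf e_a)$ of $T$, with $T\mathbf e_a=\mu_a\mathbf e_a$.

**Lemma 2.** *For small $\delta$ there are matrices $Q,D$ over $\mathcal A$, with $D$ diagonal, $Q(0)=I$, $D(0)=T$ and $\|Q-I\|+\|D-T\|=O(\delta)$, such that $A_jQ_j=Q_{j+1}D_j$ whenever $\|t\|_\infty\le\delta$.*

*Proof.* Put $B=(e^{t_0H}-I)T$, so that $\|B\|=O(\delta)$. We seek the $a$-th column of $Q$ in the form $\mathbf e_a+z$ with $z_a=0$. The equation $(T+B)(\mathbf e_a+z)=d\,(\mathbf e_a+\Sigma z)$ means that $d=\mu_a+(B(\mathbf e_a+z))_a$ and
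$$(\mu_a\Sigma-\mu_b)z_b=(B(\mathbf e_a+z))_b-(B(\mathbf e_a+z))_a\,\Sigma z_b,\qquad b\ne a.$$
By the choice of $\omega$, the operator $\mu_a\Sigma-\mu_b$ is inverted by a Neumann series in $\Sigma$ or $\Sigma^{-1}$, with a bound independent of $\delta$. For small $\delta$ the system is therefore a contraction on the unit ball. Its solution has norm $O(\delta)$ and no constant term. ∎

We fix $\delta$ so small that the matrices $Q_j^{\pm1}$ are uniformly bounded, and that the entries of $D_j$ with $|\mu_a|\ne1$ have moduli bounded away from $1$, on the same side as $|\mu_a|$.

For odd $p$, we also require that the remaining, *neutral*, entry of $D$ can be written as $e^\varphi$ with $\varphi\in\mathcal A$ and $\varphi(0)=0$. For finitely supported $t$ put $\Phi(t)=\sum_j\varphi_j(t)$. Denote homogeneous parts by $\varphi^{(m)}$ and $\Phi^{(m)}$, and put $\theta=\sum_{m\ge3}\varphi^{(m)}$.

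For finitely supported $t$, Lemma 2 shows that the bounded solutions of $Y_{j+1}=A_jY_j$ on $\mathbb Z$ are the multiples of $Y_j=\exp(\sum_{i<j}\varphi_i)\,Q_j\mathbf e_0$. This solution satisfies
$$Y_{-\infty}=\mathbf e_0,\qquad Y_{+\infty}=e^{\Phi(t)}\mathbf e_0. \tag{3.5}$$

**Lemma 3.** *Let $p$ be odd and $t_j^*=-t_{-j}$. Then $\Phi(t^*)=-\Phi(t)$. Moreover, there is a constant $b$ such that, for $\|t\|_\infty\le\delta$ and every finite interval $I$,*
$$\sum_{j\in I}\varphi_j=b\sum_{j\in I}t_j+\sum_{j\in I}\theta_j+O(1),\qquad \Big|\sum_{j\in I}\theta_j\Big|\le C+C\sum_{j\in I}|t_j|^3. \tag{3.6}$$

*Proof.* Since $TJT=J$ and $JH=HJ$, the sequence $JTY_{1-j}$ solves the recurrence for $t^*$. The map $JT$ preserves the line of $\mathbf e_0$, so (3.5) gives $\Phi(t^*)=-\Phi(t)$.

By shift invariance, $\Phi^{(1)}=b\sum_jt_j$, and $\Phi^{(2)}$ is a combination of the sums $\sum_jt_jt_{j+m}$. These sums are unchanged by $t\mapsto t^*$, so $\Phi^{(2)}=0$. Applying (3.4) to $\varphi^{(1)}+\varphi^{(2)}$ proves the first formula.

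For $|\nu|\ge3$, Hölder's inequality gives $\sum_j|\Sigma^jt^\nu|\le\delta^{|\nu|-3}\sum_j|t_j|^3$. The second formula follows from (3.4) applied to $\theta$. ∎

For a quasi-uniform grid, the sum $\sum_It_j$ telescopes and is bounded. We define the *potential* and its *barrier* by
$$S_j=\sum_{i=0}^{j-1}\theta_i,\qquad \mathcal B=\max_{1\le i\le j\le l\le n}\min\{S_j-S_i,\ S_j-S_l\}.$$

**Lemma 4.** *If $p$ is odd and $\|t\|_\infty\le\delta$, then $2\mathcal B-C\le\log\kappa\le2\mathcal B+2\log n+C$.*

*Proof.* The substitution $Y_j=Q_jZ_j$ shows that $\Lambda$ is comparable to the largest of the $p$ analogous scalar quotients. The non-neutral quotients are bounded, by the triangle inequality in $\ell^2$.

Consider the neutral component $z_j$, with residuals $r_j=z_{j+1}-e^{\varphi_j}z_j$. Put $\hat S_j=\sum_{i=0}^{j-1}\varphi_i=S_j+O(1)$. Let $\hat{\mathcal B}=\mathcal B+O(1)$ be the barrier of $\hat S$, taken over $1\le i\le j<l\le n+1$. Since $z_0=z_{n+1}=0$,
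$$z_j=\sum_{i=1}^je^{\hat S_j-\hat S_i}r_{i-1}=-\sum_{l=j+1}^{n+1}e^{\hat S_j-\hat S_l}r_{l-1}.$$
For each $j$, one of the two sums has all its weights at most $e^{\hat{\mathcal B}}$. So the quotient is at most $n^2e^{2\hat{\mathcal B}}$.

Conversely, let $(i,j,l)$ attain $\hat{\mathcal B}$. Take $z_m=e^{\hat S_m}$ for $i\le m<l$, and $z_m=0$ otherwise. The quotient is then at least $e^{2\hat S_j}/(e^{2\hat S_i}+e^{2\hat S_l})\ge\frac12e^{2\hat{\mathcal B}}$. Lemma 1 concludes the proof. ∎

### 3.5. General quasi-uniform grids: proof of Theorem 1

The lower bound is contained in Lemma 1. For the upper bound we return to the original coordinates. Replacing $Y_j$ by $(-1)^{(p+1)j}Y_j$, we may assume that every $A_j$ is STP. Write $A_{l,i}=A_{l-1}\cdots A_i$, let $s_1\ge\dots\ge s_p$ denote singular values, and put
$$r=\lfloor p/2\rfloor,\qquad \Gamma=\max_{0\le i\le l\le n+1}\max\big\{s_r(A_{l,i})^{-1},\ s_{r+1}(A_{l,i})\big\}.$$

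*Step 1: a bound for $\Gamma$.* The entries of the compound matrices $\wedge^mA_j$ lie in $[c,C]$. Hence all entries of any nonempty product $\wedge^mA_{l,i}$ are positive and mutually comparable, with constants independent of its length. Since $\|\wedge^mM\|=s_1\cdots s_m$, it follows that
$$s_m(A_{l,i})\asymp s_m(A_{l,j})\,s_m(A_{j,i}),\qquad i\le j\le l. \tag{3.7}$$

Cut a product at the indices with $|t_j|>\delta$. There are at most $\delta^{-3}\sum|t_j|^3$ of them. On each remaining interval $I$, apply Lemmas 2 and 3 to $t\mathbf 1_I$. The corresponding product has $s_r\ge c$. It has $s_{r+1}\le C$ for even $p$, and $s_{r+1}\le C\exp(C\sum_I|t_j|^3)$ for odd $p$. By (3.7),
$$\Gamma\le C\exp\Big(C\sum_j|t_j|^3\Big).$$

If $p$ is even and there are no cuts, then $\Gamma\le C$. If $p=2$, then $s_1s_2=\det A_{l,i}=\exp(t_i+\dots+t_{l-1})\asymp1$, so $\Gamma\le C$ on every quasi-uniform grid.

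*Step 2: an invariant splitting.* For $0\le j\le n+1$, let $\mathcal E_j$ be the span of the first $r$ columns of $A_{j,-1}$. Let $\mathcal F_j$ be the kernel of the first $r$ rows of $A_{n+2,j}$. Then $A_j\mathcal E_j=\mathcal E_{j+1}$ and $A_j\mathcal F_j=\mathcal F_{j+1}$.

The Plücker vectors of $\mathcal E_j$ and $\mathcal F_j^\perp$ have positive, mutually comparable entries. Their normalized inner product is therefore at least $c$. It equals the product of the cosines of the principal angles between these two spaces. Thus $\mathbb R^p=\mathcal E_j\oplus\mathcal F_j$, and the associated projections $\Pi_j$ onto $\mathcal E_j$ are uniformly bounded.

Let $M=A_{l,i}$. By positivity, $M$ multiplies $r$-volumes in $\mathcal E_i$ by a factor $\asymp s_1\cdots s_r$. The singular values of $M|_{\mathcal E_i}$ are at most $s_1,\dots,s_r$, respectively. So $|My|\ge cs_r|y|$ on $\mathcal E_i$.

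For $0\neq y\in\mathcal F_i$, volumes in $\mathcal E_i\oplus\mathbb Ry$ are multiplied by a factor $\asymp s_1\cdots s_r|My|/|y|$. This factor is at most $s_1\cdots s_{r+1}$, so $|My|\le Cs_{r+1}|y|$.

*Step 3: solution of the recurrence.* Since $Y_0=Y_{n+1}=0$,
$$Y_j=\sum_{i<j}A_{j,i+1}(I-\Pi_{i+1})\rho_i-\sum_{i\ge j}A_{i+1,j}^{-1}\Pi_{i+1}\rho_i.$$
Hence $|Y_j|\le C\Gamma\sum_i|\rho_i|$, and $\Lambda\le Cn^2\Gamma^2$. Lemma 1 and Step 1 prove Theorem 1. ∎

### 3.6. A focus on the cubic term

The lower bounds all depend on showing that $\Phi^{(3)}$ does not vanish. First, apply TP2 to both formulas in (3.1). For every $p$ and every nonzero $w\in\mathcal W$, this gives
$$\mathrm{sc}^+(\tilde y^+)\le\mathrm{sc}^-(\hat w)\le\mathrm{sc}^+(\hat w)\le\mathrm{sc}^-(\tilde y^-)-1. \tag{3.8}$$

Now let $p=2q+1\ge3$, and let $H_{ab}$, $-q\le a,b\le q$, be the entries of $H$ in the eigenbasis of $T$.

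**Lemma 5.** *Let $a\ne b$.*

1. *If $a-b$ is odd, then $H_{ab}\ne0$.*
2. *$H_{ab}$ and $H_{ba}$ are not both zero.*
3. *$H_{ab}=0$ if and only if $H_{-a,-b}=0$.*

*Proof.* Item 3 holds because $J$ commutes with $H$ and exchanges the eigenlines of $\mu_a$ and $\mu_{-a}$.

For the other items, identify $\mathcal W$ with $\mathbb R^p$ through $y^-$, so that $y^-(Tw)=y^+(w)$. Let $\beta(w)$ be the coefficient of $\xi^p$ in $w'$, and define
$$\psi(w)=(Tw)^{(p)}(-1)-w^{(p)}(1),\qquad \partial_\pm w=w'-\beta(w)\,\xi^p(1\mp\xi)^p.$$
Then $\partial_\pm w\in\mathcal W$ and $y^\pm(\partial_\pm w)=y^\pm(w')$. The $i$-th derivative of $(\xi\mp1)w'$ at $\pm1$ is $iw^{(i)}(\pm1)$. Therefore $Hw=\xi w'+\partial_-w$ and $T^{-1}HTw=\xi w'-\partial_+w$. We obtain the three identities
$$H-T^{-1}HT=\partial_-+\partial_+,\qquad (\partial_+-\partial_-)w=\beta(w)\tilde\chi,\qquad (T^{-1}\partial_-T-\partial_+)w=\psi(w)\chi.$$
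Here $\tilde\chi=\xi^p\big((1+\xi)^p-(1-\xi)^p\big)$, and $\chi\in\mathcal W$ is defined by $y^+(\chi)=(0,\dots,0,1)$. The third identity is checked by applying $y^+$ to both sides.

Take $(a,b)$ entries in the eigenbasis. Conjugation by $T$ multiplies such an entry by $z=\mu_b/\mu_a$. Eliminating $\partial_\pm$ gives, for all $a,b$,
$$-(z-1)^2H_{ab}=(1+z)\tilde\chi_a\beta_b+2\chi_a\psi_b, \tag{3.9}$$
where $\beta_b=\beta(\mathbf e_b)$ and $\psi_b=\psi(\mathbf e_b)$. The coordinate $\chi_a$ is $\mu_a^{-1}$ times the last entry of a left eigenvector of $T$. It is nonzero by TP3.

We next find the signs of $\beta_a$ and $\psi_a$. Let $w=\mathbf e_a$ and $y=y^-(w)$. Then $y^+(w)=\mu_ay$, and $\mathrm{sc}^\pm(y)=q-a$ by TP3. The leftmost member of (3.8) is at least $q-a$, and the rightmost is at most $q-a$. So all members equal $q-a$.

The middle equality forces $\hat w_0\ne0$, and TP2 gives $\hat w_0y_0>0$. The values of the two outer members give
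$$w^{(p)}(1)\,y_{p-1}>0,\qquad w^{(p)}(-1)\,y_{p-1}<0.$$
Thus $\beta_a=(p+1)\hat w_0$ has the sign of $y_0$, while $\psi_a=\mu_aw^{(p)}(-1)-w^{(p)}(1)$ has the sign of $-y_{p-1}$. Consequently $\gamma_a=\psi_a/\beta_a$ is nonzero and has sign $(-1)^{q-a+1}$.

The case $a=b$ of (3.9) gives $\tilde\chi_a=-\chi_a\gamma_a$. Therefore
$$(z-1)^2H_{ab}=\chi_a\beta_b\big((1+z)\gamma_a-2\gamma_b\big).$$
Item 1 follows from the alternating signs of the $\gamma_a$. If $H_{ab}=H_{ba}=0$, then $(1+z)(1+1/z)=4$, so $z=1$ and $a=b$. This proves item 2. ∎

Moving the nodes of a uniform grid by $\eta_j/n$ gives, to first order, $t=\Delta\eta$, where $(\Delta\eta)_j=\eta_{j+1}-2\eta_j+\eta_{j-1}$.

**Lemma 6.** *There are $j_1<j_2<j_3$ such that the coefficient $c_*$ of $\eta_{j_1}\eta_{j_2}\eta_{j_3}$ in the cubic form $\Phi^{(3)}(\Delta\eta)$ is nonzero.*

*Proof.* Let $t$ be small and supported in $\{j_1<j_2<j_3\}$. Put $X_j=TY_j$, with $Y$ as in (3.5). Then $X_{j+1}=TX_j+T(e^{t_jH}-I)X_j$. Since $X$ is bounded, variation of constants in the eigenbasis gives
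$$(X_j)_a=\delta_{a0}+\sum_i\mathcal G_a(j-i)\big((e^{t_iH}-I)X_i\big)_a,\qquad \mathcal G_a(m)=\begin{cases}\mu_a^m\,\mathbf 1_{m\ge1},&a\le0,\\-\mu_a^m\,\mathbf 1_{m\le0},&a>0.\end{cases}$$
Iterate this formula, take $a=0$ and let $j\to\infty$. The coefficient of $t_{j_1}t_{j_2}t_{j_3}$ in $e^\Phi$ is
$$\sum_{(i,i',i'')}\ \sum_{a,b}H_{0a}\,\mathcal G_a(i-i')\,H_{ab}\,\mathcal G_b(i'-i'')\,H_{b0}, \tag{3.10}$$
where $(i,i',i'')$ runs over the permutations of $(j_1,j_2,j_3)$.

Let $\mathcal C(j_1,j_2,j_3)$ be the corresponding coefficient in $\Phi$. It differs from (3.10) by products of lower order coefficients of $e^\Phi$. Each product contains a first order coefficient, which is the constant $H_{00}$, and so is independent of at least one of the three indices.

On the region $j_1<j_2<j_3$, therefore, $\mathcal C$ is a fixed linear combination of exponentials $z_1^{j_1}z_2^{j_2}z_3^{j_3}$ with $z_1z_2z_3=1$. Those with no base equal to $1$ come only from (3.10). There the bases attached to $i,i',i''$ are $\mu_a$, $\mu_b/\mu_a$ and $1/\mu_b$.

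For $1\le m\le q$, consider $(z_1,z_2,z_3)=(\mu_m\mu_q,\,1/\mu_m,\,1/\mu_q)$. Since $z_1>\mu_q$, a contributing term must have $i'=j_1$. This leaves $(a,b)=(-m,q)$ with $i=j_2$, and $(a,b)=(-q,m)$ with $i=j_3$. The coefficient of this exponential is thus $-\Omega_m$, where
$$\Omega_m=H_{0,-m}H_{-m,q}H_{q,0}+H_{0,-q}H_{-q,m}H_{m,0}.$$

By items 2 and 3 of Lemma 5, $H_{-q,q}\ne0$, and at least one of $H_{0,-q}$ and $H_{q,0}$ is nonzero. If both are nonzero, then $\Omega_q\ne0$. If only one is, then $q$ is even by item 1. In that case exactly one term of $\Omega_1$ is nonzero, again by item 1. So some $\Omega_m$ is nonzero.

When both gaps $j_2-j_1$ and $j_3-j_2$ are at least $3$, the coefficient of $\eta_{j_1}\eta_{j_2}\eta_{j_3}$ is obtained by applying $\Delta$ to $\mathcal C$ in each variable. This multiplies our exponential by $\prod_i(z_i-2+z_i^{-1})\ne0$. Distinct exponentials are linearly independent as functions of the two gaps, so the coefficient is not identically zero. ∎

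## 4. Families of grids

In Sections 4.1–4.3 the degree $p\ge3$ is odd, except where Theorem 1 is applied.

### 4.1. Periodic perturbations

By Lemma 6, some finitely supported $\eta$ has $\Phi^{(3)}(\Delta\eta)\ne0$. Changing its sign, we make this number positive. Now repeat $\eta$ with a large period $L$. By locality, the sum of $\varphi_j^{(3)}$ over one period differs from $\Phi^{(3)}(\Delta\eta)$ by $O(L\omega^{-L/2})$.

After a translation, we thus obtain an $L$-periodic sequence, again denoted by $\eta$, such that
$$\eta_{-1}=\eta_0=\eta_1=0,\qquad c_1:=\frac1L\sum_{j=0}^{L-1}\varphi_j^{(3)}(\Delta\eta)>0.$$
Given $n$, put $m=L\lfloor n/(2L)\rfloor$. Let $\tilde\eta$ equal $\eta$ on $[0,m]$, equal $-\eta$ on $[m,2m]$, and vanish elsewhere.

**Lemma 7.** *There are $\tau,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a quasi-uniform grid satisfies $\|t-\varepsilon\Delta\tilde\eta\|_\infty\le\tau\varepsilon$, then $\log\kappa\ge c\,\varepsilon^3n-C$.*

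*Proof.* We may assume $n\ge2L$. We have $\theta_j(t)=\varepsilon^3\varphi_j^{(3)}(\Delta\tilde\eta)+O(\tau\varepsilon^3+\varepsilon^4)$. By locality and the oddness of $\varphi^{(3)}$, both $S_m-S_1$ and $S_m-S_{2m}$ are at least
$$\varepsilon^3m\,(c_1-C\tau-C\varepsilon)-C.$$
Choose $\tau$ and $\varepsilon_0$ small and apply Lemma 4. ∎

*Proof of Theorem 2.* The grid $x_j=(j+\varepsilon\tilde\eta_j)/n$ has $nh_j=1+O(\varepsilon)$ and $t=\varepsilon\Delta\tilde\eta+O(\varepsilon^2)$. Apply Lemma 7 and rescale $\varepsilon$. ∎

### 4.2. Mapped grids

*Proof of Theorem 3.* These grids are quasi-uniform and have $|t_j|\le Cn^{-\alpha}$. Hence $\sum|t_j|^3\le Cn^{1-3\alpha}$. Theorem 1 gives the upper bounds for $\kappa$ in items 1 and 2. The bound for $u_n$ in item 1 follows from Lemma 1 and $\|\nabla_hu_n\|\le\|\mathbf v\|$.

Now let $\alpha<1/3$. Choose a smooth $L$-periodic function $F$ that vanishes near $L\mathbb Z$ and has $F(j)=\eta_j$. Let $M$ be a large multiple of $2L$, and put $n_s=M^s$. Let $F_s(y)=F(y)$ for $y\le n_s/2$ and $F_s(y)=-F(y)$ otherwise. Define
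$$g(x)=x+\sum_{s\ge1}n_s^{-1-\alpha}F_s(n_sx).$$
Then $g(0)=0$, $g(1)=1$ and $g'=1+O(M^{-\alpha})$. Also $g\in C^{1,\alpha}$, because
$$|g'(x)-g'(y)|\le C\sum_sn_s^{-\alpha}\min\{1,n_s|x-y|\}\le C_M|x-y|^\alpha.$$

Take $n=n_s$ and $\varepsilon=n^{-\alpha}$. The terms of index greater than $s$ vanish at the points $j/n$. The term of index $s$ equals $\varepsilon\tilde\eta_j/n$ there. The earlier terms have total second derivative $O(M^{\alpha-1}\varepsilon n)$. Consequently
$$t_j=\varepsilon(\Delta\tilde\eta)_j+O\big(\varepsilon(M^{-\alpha}+M^{\alpha-1})\big),$$
with a constant independent of $s$ and of large $M$. For large $M$, Lemma 7 gives $\log\kappa\ge cn^{1-3\alpha}-C$ for all $n=n_s$. This proves item 2.

For item 3, consider the Fréchet space of smooth vector fields supported in $[0,1]^k$. Suppose that $u_n$ is bounded for each such field. By the Banach–Steinhaus theorem, there are $m$ and $C$ such that $\|u_n\|\le C\|\mathbf v\|_{C^m}$ for all $n$ and $\mathbf v$.

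Let $\phi$ be a unit eigenfunction for the smallest eigenvalue $\lambda$ of $\nabla_h^*\nabla_h$. The field $\nabla_h\phi$ is polynomial on each box of the common refinement of the main and dual grids. Multiply $\lambda^{-1/2}\nabla_h\phi$ on each box by a rescaled copy of a fixed nonnegative bump function, and call the result $\mathbf v$. Equivalence of norms on polynomials gives
$$\|\mathbf v\|_{C^m}\le Cn^{m+k/2},\qquad \lambda\,(u_n,\phi)=(\mathbf v,\nabla_h\phi)\ge c\lambda^{1/2}.$$
Thus $\lambda^{-1/2}\le Cn^{m+k/2}$ for all $n$. This contradicts item 2 and Lemma 1. ∎

### 4.3. Random grids

We use the following case of the invariance principle [1, Theorem 21.1]. Let $X_i$ be the translates of a bounded, centred function of an i.i.d. sequence. Suppose that this function changes by at most $C\omega^{-m}$ when the sequence is altered outside $[-m,m]$. Then $\sigma^2=\lim n^{-1}\operatorname{Var}\sum_{0\le i<n}X_i$ exists. If $\sigma>0$, the partial sum process divided by $\sigma\sqrt n$ converges in law to a Brownian motion $W$.

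*Proof of Theorem 4.* Extend $(\zeta_j)$ to an i.i.d. sequence on $\mathbb Z$. For small $\varepsilon$, put
$$\bar t_j=\log\frac{1+\varepsilon(\zeta_{j+1}-\zeta_j)}{1+\varepsilon(\zeta_j-\zeta_{j-1})},\qquad X_i=\theta_i(\bar t).$$
Since $t_j=\bar t_j$ for $2\le j\le n-2$, locality gives $S_j=\sum_{0\le i<j}X_i+O(1)$, uniformly in $j\le n$.

*The mean.* The substitution $\zeta_j\mapsto-\zeta_{-j}$ preserves the law and sends $\bar t$ to $\bar t^*$. By Lemma 3, $\Phi(\bar t\mathbf 1_{[-m,m]})$ has mean zero. By (3.4) and (3.6), it differs from $\sum_{|i|\le m}X_i$ by $O(1)$. Letting $m\to\infty$ gives $\mathbb EX_0=0$.

*The variance.* Write $X_i=\varepsilon^3\varphi_i^{(3)}(\Delta\zeta)+\varepsilon^4X_i'$. Estimating monomial by monomial shows that $X_i'$ is bounded and exponentially local, uniformly in $\varepsilon$. Its covariances are therefore uniformly summable. Hence $\sigma=\sigma_0\varepsilon^3+O(\varepsilon^4)$, where $\sigma_0^2$ is the asymptotic variance of the sequence $\varphi_i^{(3)}(\Delta\zeta)$.

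Take $j_1,j_2,j_3$ from Lemma 6. Each product $\zeta_{j+j_1}\zeta_{j+j_2}\zeta_{j+j_3}$ is orthogonal to the constants and to every other cubic monomial. Its coefficient in $\sum_{0\le i<n}\varphi_i^{(3)}(\Delta\zeta)$ tends to $c_*$ as $j$ and $n-j$ tend to infinity. Bessel's inequality gives
$$\sigma_0^2\ge c_*^2(\mathbb E\zeta_0^2)^3>0.$$

*The limit law.* The barrier is continuous in the uniform norm. By Lemma 4, $\log\kappa/(\sigma\sqrt n)$ converges in law to $2\mathcal B(W)$, where
$$\mathcal B(W)=\max_{0\le r\le s\le s'\le1}\min\{W_s-W_r,\ W_s-W_{s'}\}.$$
Let $\tau_1$ be the first time that $W$ is $x/2$ above its running minimum. Let $\tau_2$ be the first later time that $W$ is $x/2$ below its maximum since $\tau_1$. Then $2\mathcal B(W)\ge x$ if and only if $\tau_2\le1$.

By Lévy's theorem and the strong Markov property, $\tau_1$ and $\tau_2-\tau_1$ are independent copies of the time at which $|W|$ first reaches $x/2$. Therefore
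$$\mathbb Ee^{-\lambda\tau_2}=\cosh^{-2}\Big(\frac x2\sqrt{2\lambda}\Big)=4\sum_{m\ge1}(-1)^{m-1}m\,e^{-mx\sqrt{2\lambda}}.$$
The function $e^{-mx\sqrt{2\lambda}}$ is the Laplace transform of the time at which $W$ first reaches $mx$. That time is at most $1$ with probability $\operatorname{erfc}(mx/\sqrt2)$. Termwise inversion gives the stated formula, which is continuous in $x$. ∎

### 4.4. Further variations

A jump penalty, proposed in [6] to improve accuracy, also removes the instability.

**Proposition 5.** *In each direction, replace the form $\|Gu\|^2$ by $\|Gu\|^2+n\sum_{0<j<n}[u]_j^2$. Then $\kappa\asymp n^2$ for every $p\ge1$ and every quasi-uniform grid with $n>p$.*

*Proof.* By (3.2), $[u]_j=\bar u_{j+1}-\bar u_j+d_j$, where
$$d_j=(nh_{j+1})^{-p}w_{j+1}^{(p)}(-1)-(nh_j)^{-p}w_j^{(p)}(1).$$
The penalty therefore amounts to adding $n\sum d_j^2$ to the second expression in (3.3).

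Suppose that $\rho_j=0$ and $d_j=0$ at $p$ consecutive interior nodes. The $p+1$ adjacent polynomials $w_j$ are then either all zero or all nonzero. At each of these nodes, $\tilde y^-(w_{j+1})$ and $\tilde y^+(w_j)$ have the same sign pattern. In the nonzero case, (3.8) gives $\mathrm{sc}^-(\hat w_{j+1})\le\mathrm{sc}^-(\hat w_j)-1$ at each node. This is impossible, since these counts lie in $\{0,\dots,p-1\}$.

The scaled cell sizes range over a compact set. So on every group of $p+1$ consecutive cells, $\sum|Y_j|^2\le C\sum(|\rho_j|^2+d_j^2)$. Summing over the groups bounds the penalized analogue of $\Lambda$ by a constant. The proof of Lemma 1 then applies. ∎

## 5. Conclusions

For pressure boundary conditions, the forecast $\kappa\asymp n^2$ of [7] holds in every degree and dimension on uniform grids, and more generally on $C^{1,1/3}$ mapped grids. In degree two, the case analyzed there, it holds on all quasi-uniform grids. In every odd degree $p\ge3$ the exponent $1/3$ is sharp, and small symmetric random displacements of the nodes already give superpolynomial conditioning.

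These results are asymptotic in $n$ for fixed $p$. The example in Appendix A suggests that, for $p=3$, thousands of cells per direction are needed before the effect is visible. We have not determined whether even degrees $p\ge4$ can become unstable when neighbouring cells differ strongly. Other boundary conditions and unstructured staggered meshes also remain open.

## Appendix A. Transfer matrices for $p=2$ and $p=3$

For these two degrees, respectively,
$$T=-\begin{pmatrix}7&2\\24&7\end{pmatrix},\qquad T=\begin{pmatrix}49&18&2\\240&89&10\\960&360&41\end{pmatrix}.$$

For $p=3$ the cubic effect can be checked by hand. Consider a grid of period three, so that $t_1+t_2+t_3=0$, and put $M=A_3A_2A_1$. Then $\det M=1$. Expanding the traces with the help of $T^{-1}=JTJ$ gives
$$\det(M-I)=\operatorname{tr}M-\operatorname{tr}M^{-1}=15360\prod_{j=1}^3\big(e^{2t_j}-1\big).$$
The neutral mode therefore keeps its amplitude over a period exactly when two of the three cell sizes coincide. For sizes in the ratio $1:2:4$, we find $\operatorname{tr}M=11024279$ and $\operatorname{tr}M^{-1}=11153879$. The middle eigenvalue of $M$ is then approximately $1.012$.
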